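# A SHORT CONVERGENCE PROOF FOR THE OUTER APPROXIMATION METHOD IN CONCAVE MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Thieu, Tam and Ban [7] gave an outer approximation method for minimizing a continuous quasi-concave function $f$ over a nonempty compact set $D=\{x: g(x)\le 0\}$, where $g$ is the maximum of finitely many convex functions on $R^n$. Their main theorem says that the method either stops at an optimal solution or produces a sequence all of whose limit points are optimal. This note gives a simpler proof of that theorem.

The cuts used in [7] go back to Cheney and Goldstein [1] and Kelley [4] in convex programming. Hoffman [2] had earlier applied outer approximation to concave minimization over convex sets, and a general treatment is given by Horst and Tuy [3].

The only difficulty is to show that a limit point $\bar x$ of the iterates $x^k$ is feasible. The proofs known to us do this by controlling the subgradients $a^k$ that define the cuts. In its most economical form, the argument is

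$$g(x^k)\le\langle a^k,x^k-\bar x\rangle\le K\,\|x^k-\bar x\|,\qquad K=\sup_k\|a^k\| .$$

One must then assume or prove that $K$ is finite. In [7] this comes from the theorem that the subdifferentials of a finite convex function on $R^n$ are uniformly bounded on compact sets [6, Theorem 24.7].

Our proof removes this step. We evaluate the $k$-th cut at the reflection of $\bar x$ through $x^k$ and obtain

$$2g(x^k)\le g(2x^k-\bar x).$$

In the limit this reads $2g(\bar x)\le g(\bar x)$, which is feasibility. No subgradient is estimated, and no Lipschitz constant or norm appears.

Nor is the bound $K$ used implicitly. The same proof works when the data are given only on the initial polytope, provided they are continuous there and the required subgradients exist. In that setting $K$ can be infinite. This extension is asserted in [7, Remark 3], but it is not covered by the proof given there.

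The reflected point has been used before, in another context. Pauwels [5, Lemma 4 and Proposition 2] uses it to show that the Bregman distance from $y$ to $x^k$ tends to zero as $x^k\to y$, for a Legendre function continuous on a polyhedral domain. He combines it with a semicontinuity lemma for directional derivatives due to Tseng and Bertsekas [8]. This is the closest earlier argument we know, and the fact about polytopes used in Section 4 is his Lemma 4. Our contribution is to apply the reflection directly to the cuts, where no such semicontinuity lemma is needed. We have not found this in the cutting plane literature.

Section 2 recalls the algorithm and Section 3 proves the theorem. Section 4 treats data given only on the initial polytope, and Section 5 gives two examples concerning that case.

## 2. DESCRIPTION OF THE ALGORITHM

The problem is

$$\text{Minimize } f(x),\ \text{ s.t. } x\in D=\{x\in R^n: g_i(x)\le 0,\ i=1,\dots,m\}. \tag{P}$$

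The assumptions are those of [7]. The function $f:R^n\to R$ is continuous and quasi-concave, and $D$ is nonempty and compact. The functions $g_i:R^n\to R$ are convex, hence continuous and subdifferentiable everywhere. Put

$$g=\max_{1\le i\le m} g_i,\qquad \mu=\min\{f(x):x\in D\}.$$

The minimum of $f$ over a polytope is attained at a vertex. Indeed, if $\gamma$ is the least value of $f$ at a vertex, the convex set $\{f\ge\gamma\}$ contains every vertex and therefore the whole polytope. This is the only use of quasi-concavity.

THE ALGORITHM [7].

*Initialization.* Choose a polytope $S_1\supset D$.

*Step $k=1,2,\dots$* Choose a vertex $x^k$ of $S_k$ minimizing $f$ over $S_k$.

a) If $g(x^k)\le 0$, stop.

b) Otherwise choose $i_k$ with $g_{i_k}(x^k)=g(x^k)$ and a subgradient $a^k\in\partial g_{i_k}(x^k)$. Put

$$h_k(x)=g(x^k)+\langle a^k,x-x^k\rangle,\qquad S_{k+1}=S_k\cap\{x:h_k(x)\le 0\},$$

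and go to step $k+1$.

The subgradient inequality says that $h_k\le g_{i_k}\le g$. All we shall use about the cuts is that

$$h_k \text{ is affine},\qquad h_k\le g,\qquad h_k(x^k)=g(x^k). \tag{1}$$

Since $h_k\le g\le 0$ on $D$, every $S_k$ contains $D$. Thus each step can be carried out, and

$$f(x^k)\le\mu . \tag{2}$$

## 3. CONVERGENCE THEOREM

**THEOREM** (Thieu, Tam and Ban [7]). *Under the assumptions of Section 2, if the algorithm stops at step $k$, then $x^k$ is an optimal solution of* (P). *If it never stops, then every limit point of $\{x^k\}$ is an optimal solution of* (P).

*Proof.* If the algorithm stops at step $k$, then $x^k\in D$, and $x^k$ is optimal by (2).

Otherwise let $\bar x$ be a limit point of $\{x^k\}$. The sets $S_k$ are closed and decreasing, so $\bar x$ lies in all of them. Hence $h_k(\bar x)\le 0$ for every $k$. As $x^k$ is the midpoint of $\bar x$ and $2x^k-\bar x$, (1) gives

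$$2g(x^k)=2h_k(x^k)=h_k(\bar x)+h_k(2x^k-\bar x)\le g(2x^k-\bar x). \tag{3}$$

Along a subsequence with $x^k\to\bar x$ we also have $2x^k-\bar x\to\bar x$. By continuity, (3) and (2) yield $2g(\bar x)\le g(\bar x)$ and $f(\bar x)\le\mu$. So $\bar x\in D$, and $\bar x$ is optimal. ∎

**Remark 1.** Limit points exist because $S_1$ is compact. It follows that the stopping rule $g(x^k)\le\varepsilon$, with $\varepsilon>0$, is met after finitely many steps. Otherwise a limit point would satisfy $g(\bar x)\ge\varepsilon$, contrary to the Theorem.

**Remark 2.** Property (1) is preserved under convex combinations of cuts made at the same point $x^k$. The proof therefore also covers the variant in [7, Remark 2], where $a^k$ is a convex combination of subgradients of the most violated constraints.

## 4. EXTENSION TO DATA GIVEN ONLY ON THE INITIAL POLYTOPE

Suppose now that the functions are defined only on $S_1$, and let $D=\{x\in S_1:g(x)\le 0\}$. A subgradient of $g_i$ at $x^k$ then means a vector $a$ such that

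$$g_i(x)\ge g_i(x^k)+\langle a,x-x^k\rangle\quad\text{for all }x\in S_1 .$$

Such a vector need not exist at a boundary point of $S_1$. Its existence must be assumed for step b) to make sense.

**PROPOSITION.** *Let $f$ be continuous and quasi-concave on the polytope $S_1$, let the $g_i$ be continuous and convex on $S_1$, and let $D\ne\emptyset$. Assume that a subgradient exists whenever step* b) *calls for one. Then the conclusions of the Theorem hold, however the subgradients are chosen.*

*Proof.* Now (1) holds on $S_1$, and (2) follows as before. The proof of the Theorem applies unchanged once we know that $2x^k-\bar x\in S_1$ for all large $k$ in the subsequence.

Write $S_1=\{x:p_j(x)\le0,\ j=1,\dots,r\}$ with $p_j$ affine. Then

$$p_j(2x^k-\bar x)=2p_j(x^k)-p_j(\bar x).$$

If $p_j(\bar x)=0$, the right side is at most $0$ for every $k$. If $p_j(\bar x)<0$, it tends to $p_j(\bar x)$ along the subsequence and so is eventually negative. There are finitely many $j$, and the claim follows. ∎

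## 5. ILLUSTRATIVE EXAMPLES

Neither example is needed for the proofs above. The first shows that, under the hypotheses of the Proposition, the bound $K$ of the classical argument need not exist.

**Example 1.** Let $S_1=[0,1]^2$, with coordinates $(u,v)$, and let

$$f=-u-v,\qquad g_1=\sup_{0<t\le1}\ell_t,\qquad g_2=v,\qquad\text{where }\ \ell_t(u,v)=2tu-t^2-\frac vt .$$

The function $g_1$ is finite and convex on $S_1$. For $0<t<\delta\le 1$ we have $\ell_t\le\ell_\delta+\delta^2$ on $S_1$. Hence $g_1$ is the uniform limit, as $\delta\to0$, of the continuous functions $\max_{\delta\le t\le1}\ell_t$, and is continuous. Since $g_1(u,0)=u^2$, we have $D=\{(0,0)\}$.

The first iterate is $x^1=(1,1)$, where $g_1=0$ and $g_2=1$. The cut $v\le0$ gives $S_2=[0,1]\times\{0\}$. If $S_k=[0,t]\times\{0\}$ with $0<t\le 1$, then $x^k=(t,0)$, and the admissible cut $h_k=\ell_t$ gives $S_{k+1}=[0,t/2]\times\{0\}$. Thus $x^k=(2^{2-k},0)$ for $k\ge2$, and $x^k\to\bar x=(0,0)$, as the Proposition predicts.

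Now let $0<t\le\frac12$, and let $(\alpha,\beta)$ be any subgradient of $g_1$ at $(t,0)$. Restricting to $v=0$ gives $\alpha=2t$. For every $s>0$, one of $s^2$ and $8t^3/s$ is at least $4t^2$, so $g_1(0,8t^3)\le-4t^2$. The subgradient inequality at $(0,8t^3)$ therefore gives

$$-t^2+8t^3\beta\le-4t^2,\qquad\text{i.e.}\qquad \beta\le-\frac3{8t}.$$

Whatever subgradients are chosen at these iterates, they are unbounded. In fact $\|a^k\|\,\|x^k-\bar x\|\ge\frac38$ for all $k\ge3$.

The second example shows that the Proposition can fail if the polytope $S_1$ is replaced by a general compact convex set, with extreme points in place of vertices. Pauwels [5, Theorem 1] found a similar role for polytopes in the theory of Bregman functions.

**Example 2.** Let $S_1$ be the closed unit disc, $f(x)=-\|x\|^2$ and $g(x)=x_1$. Put $\theta_k=2^{-k}$ and

$$x^k=(\cos\theta_k,\sin\theta_k),\qquad h_k(x)=x_1+\frac{\langle x^k,x\rangle-1}{1-\cos(\theta_k/2)} .$$

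Then (1) holds on $S_1$, and $g(x^k)>0$. For $j>k$ we have $\langle x^k,x^j\rangle\le\cos(\theta_k/2)$, so $h_k(x^j)\le0$. Hence $x^j$ belongs to $S_j$. As it lies on the unit circle, it is an extreme point of $S_j$ and minimizes $f$ there. So $\{x^k\}$ is a possible run of the algorithm, yet it converges to the infeasible point $(1,0)$.

## REFERENCES

[1] E. W. Cheney, A. A. Goldstein. *Newton's Method for Convex Programming and Tchebycheff Approximation*. Numer. Math. 1 (1959), 253–268.

[2] K. L. Hoffman. *A Method for Globally Minimizing Concave Functions over Convex Sets*. Math. Programming 20 (1981), 22–32.

[3] R. Horst, H. Tuy. *Global Optimization: Deterministic Approaches*. Springer, Berlin, 1990.

[4] J. E. Kelley, Jr. *The Cutting-Plane Method for Solving Convex Programs*. J. Soc. Indust. Appl. Math. 8 (1960), 703–712.

[5] E. Pauwels. *On the Nature of Bregman Functions*. arXiv:2302.02689 (2023). Numbering as in the draft of February 7, 2023.

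[6] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, Princeton, N. J., 1970.

[7] Tran Vu Thieu, Bui The Tam, Vu Thien Ban. *An Outer Approximation Method for Globally Minimizing a Concave Function over a Compact Convex Set*. Acta Math. Vietnam. 8 (1983), no. 1.

[8] P. Tseng, D. P. Bertsekas. *Relaxation Methods for Problems with Strictly Convex Costs and Linear Constraints*. Math. Oper. Res. 16 (1991), 462–481.
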